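\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Regret Bound for Two-player\\ Zero-Sum Linear Mixture Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Nash-UCRL, the self-play algorithm of Chen, Zhou and Gu for zero-sum linear mixture Markov games. Their main theorem bounds its regret by $\tilde O(\sqrt{d^2H^2+dH^3}\sqrt T+d^2H^3+d^3H^2)$ for dimension $d$, horizon $H$ and $T$ steps. We give a short, self-contained proof for the same algorithm with the same parameters. It rests on two one-step inequalities. The first gives the variance-sensitive confidence sets from the convexity of the exponential. The second cancels the variance in each bonus against the curvature of a quadratic potential, so that no bound on the total variance is needed. The argument also reduces the lower-order terms to $d^{5/2}H^2$.
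\end{abstract}

\section{Introduction}

Two-player zero-sum Markov games \citep{shapley} are a basic model of competition in multi-agent reinforcement learning. When the state space is large, one tractable assumption is that the transition kernel is an unknown linear combination of $d$ known kernels. For these linear mixture games, \citet{czg} proposed Nash-UCRL and showed that its regret is $\tilde O(dH\sqrt T)$ when $d\ge H$ and $T$ is large. This rate is optimal up to logarithmic factors.

Their analysis extends that of \citet{zgs} and imports two substantial results: a Bernstein inequality for self-normalized vector martingales, and a high-probability law of total variance. The first is applied three times for each player, once to truncated noise. To use the second, the value estimates are compared with the true value of the joint policy, and their gap is bounded from every step of the episode. This produces a self-bounding inequality for the sum of all the variance weights. It is natural to ask:

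\begin{center}
\emph{Does the regret bound of Nash-UCRL have a short proof from first principles?}
\end{center}

We show that it does. Our contributions are the following.
\begin{itemize}
\item We derive the confidence sets from one observation. The squared error of ridge regression, in the norm of its design matrix, changes in one step by
\[
p\,\eta^2+(1-p)(2g\eta-g^2),
\]
where $\eta$ is the noise, $g$ is the prediction error and $p\in[0,1)$ is the leverage of the new sample. This is a convex combination, so Jensen's inequality bounds its exponential moment. The result involves the actual conditional variances, and the weights are then justified by a deterministic induction.
\item We bound the regret by telescoping $f(V)=V+\gamma(V+H)^2$ in place of the value estimate $V$. At each step the curvature of $f$ gains $\gamma$ times the variance, and the bonus costs at most that much plus terms free of the variance. The variances therefore never need to be summed. Each player is compared with the realized return, so the two are analyzed separately.
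\item We obtain the full theorem of \citet{czg}, with $d^{5/2}H^2$ in place of $d^2H^3+d^3H^2$. The only concentration results we quote are the scalar inequalities of Hoeffding, Azuma and Ville.
\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The point of $[a,b]$ nearest to $t$ is $[t]_{[a,b]}$. The symbol $\tilde O$ suppresses logarithmic factors.

\section{Related Work}

\noindent\textbf{Markov games.} \citet{bai} and \citet{liu} analyzed optimistic self-play in tabular games. \citet{xie} used coarse correlated equilibria of upper and lower value estimates in linear games. \citet{czg} combined this device with value-targeted regression \citep{ayoub} and the variance weights of \citet{zgs}. The algorithm below is theirs, and our Lemma~\ref{lem:opt} is the usual optimism argument from this line of work. Recently \citet{li} obtained the minimax rate for linear Markov games, which are a different model. We know of no later proof of the bound for Nash-UCRL itself, but each half of its analysis has been revisited in other settings.

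\medskip\noindent\textbf{Self-normalized concentration.} The one-step recursion for the least squares error goes back to \citet{lai}, who used its negative term to absorb the cross term in an asymptotic analysis. \citet{dani} and \citet{zgs} obtained finite-time bounds from it through Freedman's inequality, truncation and induction. For sub-Gaussian noise, \citet{abbasi} used the method of mixtures, and \citet{cqrz} combined an online regression bound with an exponential supermartingale. Other variance-sensitive inequalities are due to \citet{faury}, \citet{ziemann}, \citet{mgr} and \citet{janz}. The last of these also verifies a supermartingale one step at a time, for a Bennett potential in Hilbert space. The Bernstein bounds of Faury et al.\ and Janz contain a log-determinant divided by the square root of the regularizer, and that of Ziemann needs a lower bound on the design matrix. These three therefore do not directly give the radius used by Nash-UCRL. Up to logarithms, the rate in our Lemma~\ref{lem:ridge} is that of \citet{zgs}. What we add is the proof by convexity, which we have not seen elsewhere.

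\medskip\noindent\textbf{Variances of value functions.} \citet{czg} take their total variance bound from \citet{azar} and \citet{jin}. An alternative is to telescope squared value estimates, as \citet{zhang} did for tabular problems and \citet{zhougu} did for linear mixtures. That route bounds the total variance in terms of the total estimation error and then solves the coupled inequalities; see also \citet{goo} for posterior sampling. Closest to our potential is the tabular analysis of \citet{lee}, where quadratic functions of the values absorb variance terms step by step. We apply this idea to the algorithm's own estimates. One telescoping sum and one use of Azuma's inequality per player then complete the regret analysis.

\section{Preliminaries}

\noindent\textbf{Episodic linear mixture Markov games.} The game has a countable state space $\mathcal S$, finite action sets $\mathcal A_{\max},\mathcal A_{\min}$ and horizon $H$. We abbreviate a state and a pair of actions by $z=(s,a,b)$. At step $h$ the min-player pays the max-player a known reward $r_h(z)\in[-1,1]$, and the next state has law
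\[
\PP_h(s'|z)=\la\phi(s'|z),\theta_h^*\ra .
\]
The vector $\theta_h^*\in\RR^d$ is unknown, with $\|\theta_h^*\|\le B$. The feature map is known, and $\phi_V(z)=\sum_{s'}\phi(s'|z)V(s')$ satisfies $\|\phi_V(z)\|\le1$ whenever $|V|\le1$. For bounded $V$ we write
\[
[\PP_hV](z)=\EE_{s'\sim\PP_h(\cdot|z)}V(s')=\la\phi_V(z),\theta_h^*\ra,\qquad
\mathbb V_hV=\PP_hV^2-(\PP_hV)^2 .
\]

\noindent\textbf{Best responses.} The value of the best response to a Markov policy $\nu$ of the min-player is given by $V_{H+1}^{*,\nu}=0$ and
\[
Q_h^{*,\nu}=r_h+\PP_hV_{h+1}^{*,\nu},\qquad
V_h^{*,\nu}(s)=\max_a\EE_{b\sim\nu_h(\cdot|s)}Q_h^{*,\nu}(s,a,b).
\]
For a policy $\pi$ of the max-player, $V_h^{\pi,*}$ is defined in the same way with a minimum over $b$. All these functions take values in $[-H,H]$.

\medskip\noindent\textbf{Learning objective.} In episode $k$ the learner chooses a joint Markov policy $\mu^k$, with marginals $\pi^k$ and $\nu^k$, and the environment chooses an initial state $s_1^k$. With $T=KH$, the regret is the cumulative duality gap
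\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^{*,\nu^k}(s_1^k)-V_1^{\pi^k,*}(s_1^k)\big].
\]

\section{Algorithm}

We recall Nash-UCRL \citep[Algorithm 1]{czg}, whose parameters are $\lambda>0$, $\epsilon\ge0$ and $\delta\in(0,1)$. Overlines mark the quantities of the max-player and underlines those of the min-player. A formula with neither mark applies to each player separately.

\medskip\noindent\textbf{Optimistic planning.} At the start of episode $k$, each player has estimates $\theta^{(i)}_{k,h}$ and matrices $\Sigma^{(i)}_{k,h}$ for $i\in\{0,1\}$, defined in \eqref{eq:ridge} below. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, define the bonus $\Gamma_{k,h}(z)=\beta_k^{(0)}\|\phi_{V_{k,h+1}}(z)\|_{[\Sigma_{k,h}^{(0)}]^{-1}}$ and
\begin{equation}\label{eq:Q}
\begin{aligned}
\overline Q_{k,h}&=\big[r_h+\la\phi_{\overline V_{k,h+1}},\overline\theta^{(0)}_{k,h}\ra+\overline\Gamma_{k,h}\big]_{[-H,H]},\\
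\underline Q_{k,h}&=\big[r_h+\la\phi_{\underline V_{k,h+1}},\underline\theta^{(0)}_{k,h}\ra-\underline\Gamma_{k,h}\big]_{[-H,H]}.
\end{aligned}
\end{equation}
Put $V_{k,h}(s)=\EE_{(a,b)\sim\mu_h^k(\cdot|s)}Q_{k,h}(s,a,b)$, where $\mu_h^k(\cdot|s)$ is an $\epsilon$-coarse correlated equilibrium. This means that
\begin{equation}\label{eq:cce}
\begin{aligned}
\overline V_{k,h}(s)&\ge\max_a\EE_{b\sim\nu_h^k(\cdot|s)}\overline Q_{k,h}(s,a,b)-\epsilon,\\
\underline V_{k,h}(s)&\le\min_b\EE_{a\sim\pi_h^k(\cdot|s)}\underline Q_{k,h}(s,a,b)+\epsilon .
\end{aligned}
\end{equation}
The learner then plays $(a_h^k,b_h^k)\sim\mu_h^k(\cdot|s_h^k)$ for $h=1,\dots,H$. We write $z_h^k=(s_h^k,a_h^k,b_h^k)$.

\medskip\noindent\textbf{Variance estimator.} In this paragraph and the next, $V=V_{k,h+1}$ and $z=z_h^k$. The variance $v_{k,h}=[\mathbb V_hV](z)$ is estimated by $\hat v_{k,h}$, with error allowance $E_{k,h}$, and these determine the weight $\sigma_{k,h}>0$:
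\begin{align*}
\hat v_{k,h}&=\big[\la\phi_{V^2}(z),\theta_{k,h}^{(1)}\ra\big]_{[0,H^2]}-\big[\la\phi_V(z),\theta_{k,h}^{(0)}\ra\big]_{[-H,H]}^2,\\
E_{k,h}&=\min\Big\{H^2,\beta_k^{(1)}\|\phi_{V^2}(z)\|_{[\Sigma_{k,h}^{(1)}]^{-1}}\Big\}
+\min\Big\{H^2,2H\beta_k^{(2)}\|\phi_V(z)\|_{[\Sigma_{k,h}^{(0)}]^{-1}}\Big\},\\
\sigma_{k,h}^2&=\max\{H^2/d,\ \hat v_{k,h}+E_{k,h}\}.
\end{align*}

\noindent\textbf{Value-targeted regression.} The transition supplies one sample to each of two regressions:
\[
\big(x^{(0)}_{k,h},y^{(0)}_{k,h}\big)=\sigma_{k,h}^{-1}\big(\phi_V(z),V(s_{h+1}^k)\big),\qquad
\big(x^{(1)}_{k,h},y^{(1)}_{k,h}\big)=\big(\phi_{V^2}(z),V^2(s_{h+1}^k)\big).
\]
For each $h$ and $i$, with these two indices omitted, let
\begin{equation}\label{eq:ridge}
\Sigma_k=\lambda I+\sum_{j<k}x_jx_j^\top,\qquad
\theta_k=\Sigma_k^{-1}\sum_{j<k}y_jx_j,\qquad
w_k=\|x_k\|^2_{\Sigma_k^{-1}} .
\end{equation}
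The numbers $w_k$ are used only in the analysis. With $\ell_k=\log(4k^2H/\delta)$, the radii are
\begin{align*}
\beta_k^{(0)}&=16\sqrt{d\,\ell_k\log(1+k/\lambda)}+8\sqrt d\,\ell_k+\sqrt\lambda B,\\
\beta_k^{(1)}&=16H^2\sqrt{d\,\ell_k\log(1+KH^4/(d\lambda))}+8H^2\ell_k+\sqrt\lambda B,\\
\beta_k^{(2)}&=16d\sqrt{\ell_k\log(1+k/\lambda)}+8\sqrt d\,\ell_k+\sqrt\lambda B.
\end{align*}

\begin{remark}
\citet{czg} print $\log(4k^2H/d\delta)$ for the first $\ell_k$ in $\beta_k^{(1)}$. This can be negative, and the extra $d$ is absent from their proof, so we treat it as a misprint. The listing in their appendix samples from the marginals and has the floor $H^2/(4d)$. We follow their main text, for which their theorem is stated. The smaller floor would change only constants below.
\end{remark}

\section{Main Results}\label{sec:main}

The first result says that the estimates are as accurate as the algorithm assumes. It is the confidence lemma of \citet{czg}, which we prove anew.

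\begin{lemma}\label{lem:conf}
For each player, with probability at least $1-\delta$, all $k\in[K]$ and $h\in[H]$ satisfy
\begin{equation}\label{eq:conf}
\|\theta_{k,h}^{(0)}-\theta_h^*\|_{\Sigma_{k,h}^{(0)}}\le\beta_k^{(0)}
\qquad\text{and}\qquad
|\hat v_{k,h}-v_{k,h}|\le E_{k,h}.
\end{equation}
\end{lemma}

For the regret bound we collect the logarithmic factors in
\[
\iota=\log(1+KH^4/\lambda),\qquad L=16\sqrt{\iota\,\ell_K}+8\ell_K+1 .
\]

\begin{theorem}\label{thm:main}
Let $\lambda=1/B^2$. With probability at least $1-4\delta$, Nash-UCRL satisfies
\[
\mathrm{Regret}(K)\le16L\sqrt{\iota(5d^2H^2+dH^3)T}+320L^2\iota\,d^{5/2}H^2+12H\sqrt{2T\log(1/\delta)}+2T\epsilon .
\]
In particular, if $\epsilon=O(HT^{-1/2})$, then
\[
\mathrm{Regret}(K)=\tilde O\big(\sqrt{d^2H^2+dH^3}\sqrt T+d^{5/2}H^2\big).
\]
\end{theorem}

\begin{remark}
The theorem of \citet{czg} has the same hypotheses and leading term, probability $1-5\delta$, and lower-order terms $d^2H^3+d^3H^2$. It therefore follows from Theorem~\ref{thm:main} for all $d$, $H$ and $K$. For $d\ge H$, the rate $\tilde O(dH\sqrt T)$ now holds once $T\ge d^3H^2$, where they require $T\ge d^4H^2$. Their matching lower bound is a separate result, obtained by reduction to \citet{zgs}, and we do not revisit it.
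\end{remark}

\begin{remark}
The two proofs compare as follows.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Ingredient & \citet{czg} & This paper\\
\midrule
Vector Bernstein inequality & quoted & proved (Lemma~\ref{lem:ridge})\\
Its uses per player and step & three, one with truncated noise & two, no truncation\\
Law of total variance & quoted & not needed\\
Comparison with the value of $\mu^k$ & second optimism lemma & not needed\\
Gap $\overline V-\underline V$ from every step & separate lemma & not needed\\
Sum of the weights $\sigma_{k,h}^2$ & self-bounding inequality & not needed\\
\bottomrule
\end{tabular}
\end{center}
The last four ingredients are replaced by the pointwise bound in Lemma~\ref{lem:bonus} and the one-step inequality \eqref{eq:drift}.
\end{remark}

\section{Conclusions and Future Work}

We derived the regret bound of Nash-UCRL from two one-step inequalities, one for the regression error and one for a quadratic function of the value estimate. The proof shows where the terms beyond $dH\sqrt T$ come from. The term $\sqrt{dH^3T}$ is the cost of the floor $H^2/d$ on the squared weights, and $d^{5/2}H^2$ is the cost of the allowance $E_{k,h}$. It would be interesting to find an equally short analysis for weights that also depend on the uncertainty of the sample, such as those of \citet{zhougu}.

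\appendix

\section{Proof of Results in Section \ref{sec:main}}\label{app:A}

We use three classical facts.
\begin{itemize}
\item \citet{hoeffding}: if $\EE\eta=0$ and $|\eta|\le R$, then $\EE\exp(t\eta)\le\exp(t^2R^2/2)$ for all real $t$.
\item \citet{ville}: a nonnegative supermartingale that starts at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.
\item \citet{azuma}: if $\xi_1,\dots,\xi_n$ are supermartingale differences with $|\xi_j|\le c$, then $\sum_j\xi_j\le c\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:conf}}

We need one lemma on ridge regression, proved in Appendix~\ref{app:ridge}. Its first part is the standard elliptical potential bound \citep{lai,abbasi}.

\begin{lemma}\label{lem:ridge}
Let $(\cG_k)_{k\ge1}$ be a filtration, and fix $\theta^*\in\RR^d$ and $X,R>0$. Let $y_k=\la x_k,\theta^*\ra+\eta_k$, where $x_k$ is $\cG_k$-measurable, $\eta_k$ is $\cG_{k+1}$-measurable, and
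\[
\|x_k\|\le X,\qquad|\eta_k|\le R,\qquad\EE[\eta_k|\cG_k]=0 .
\]
Define $\Sigma_k,\theta_k,w_k$ by \eqref{eq:ridge}, and put $p_k=w_k/(1+w_k)$. Then for all $k$,
\begin{equation}\label{eq:ell}
\sum_{j\le k}p_j\le d\log\Big(1+\frac{kX^2}{d\lambda}\Big).
\end{equation}
Moreover, with probability at least $1-\delta$, for all $k$,
\begin{equation}\label{eq:bern}
\|\theta_k-\theta^*\|_{\Sigma_k}^2\le\lambda\|\theta^*\|^2+2\sum_{j<k}p_j\,\EE[\eta_j^2|\cG_j]+2R^2\log(1/\delta).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Fix a player and a step $h$, and omit $h$ from the subscripts. Let $\cG_k$ be generated by everything that precedes the draw of $s_{h+1}^k$. Then $V_{k,h+1}$, $z_h^k$ and $\sigma_k$ are $\cG_k$-measurable. Since $|V_{k,h+1}|\le H$ and $\sigma_k\ge H/\sqrt d$, Lemma~\ref{lem:ridge} applies to regression $0$ with $X=\sqrt d$, $R=2\sqrt d$ and $\EE[\eta_k^2|\cG_k]=v_k/\sigma_k^2$. It applies to regression $1$ with $X=R=H^2$. Use it with failure probability $\delta/(2H)$ in each case. With probability at least $1-\delta$, for all $h$ and all $k\le K$,
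\begin{align}
\|\theta_k^{(0)}-\theta^*\|^2_{\Sigma_k^{(0)}}&\le\lambda B^2+2\sum_{j<k}p_j^{(0)}\frac{v_j}{\sigma_j^2}+8d\,\ell_k,\label{eq:reg0}\\
\|\theta_k^{(1)}-\theta^*\|^2_{\Sigma_k^{(1)}}&\le\lambda B^2+2dH^4\log\Big(1+\frac{KH^4}{d\lambda}\Big)+2H^4\ell_k\le\big(\beta_k^{(1)}\big)^2,\label{eq:reg1}
\end{align}
where we used $\ell_k\ge\max\{1,\log(2H/\delta)\}$ and, in the second line, \eqref{eq:ell}.

On this event we prove \eqref{eq:conf} by induction on $k$. Suppose it holds for all $j<k$. Then $v_j\le\hat v_j+E_j\le\sigma_j^2$ for these $j$. By \eqref{eq:ell}, the right side of \eqref{eq:reg0} is at most
\[
\lambda B^2+2d\log(1+k/\lambda)+8d\,\ell_k\le\big(\beta_k^{(0)}\big)^2,
\]
which is the first claim at $k$.

For the second claim, write $V=V_{k,h+1}$ and $z=z_h^k$. We have $[\PP_hV^2](z)\in[0,H^2]$ and $[\PP_hV](z)\in[-H,H]$, so the projections in $\hat v_k$ can only reduce the errors in these two moments. Also $|t^2-u^2|\le\min\{H^2,2H|t-u|\}$ for $t,u\in[-H,H]$. Hence
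\[
|\hat v_k-v_k|\le\min\big\{H^2,|\la\phi_{V^2}(z),\theta_k^{(1)}-\theta^*\ra|\big\}
+\min\big\{H^2,2H|\la\phi_V(z),\theta_k^{(0)}-\theta^*\ra|\big\}\le E_k,
\]
where the last inequality follows from Cauchy--Schwarz, \eqref{eq:reg1}, the first claim and $\beta_k^{(0)}\le\beta_k^{(2)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

From now on $\lambda=1/B^2$, and unmarked quantities belong to the max-player. Let $\cE$ be the event of Lemma~\ref{lem:conf} for that player, and define
\[
\Delta_{k,h}=2\min\{H,\Gamma_{k,h}(z_h^k)\},\qquad w_{k,h}=\max\big\{w_{k,h}^{(0)},w_{k,h}^{(1)}\big\}.
\]
The next two lemmas are deterministic consequences of $\cE$. They are proved in Appendices~\ref{app:opt} and~\ref{app:bonus}.

\begin{lemma}\label{lem:opt}
On $\cE$, for all $k$ and $h$,
\[
V_1^{*,\nu^k}\le V_{k,1}+H\epsilon
\qquad\text{and}\qquad
Q_{k,h}(z_h^k)-[\PP_hV_{k,h+1}](z_h^k)\le r_h(z_h^k)+\Delta_{k,h}.
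\]
\end{lemma}

\begin{lemma}\label{lem:bonus}
Let $\gamma>0$ and $A=4L^2(d/\gamma+6d^{3/2}H)$. On $\cE$, for all $k$ and $h$,
\[
2\Delta_{k,h}\le\gamma(v_{k,h}+H^2/d)+A\min\{1,w_{k,h}\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G_k=\sum_hr_h(z_h^k)$ be the realized return of episode $k$. The regret is the sum of
\[
R_{\max}=\sum_{k=1}^K\big[V_1^{*,\nu^k}(s_1^k)-G_k\big]
\qquad\text{and}\qquad
R_{\min}=\sum_{k=1}^K\big[G_k-V_1^{\pi^k,*}(s_1^k)\big].
\]
We first bound $R_{\max}$. Fix a number $0<\gamma\le1/(4H)$ and let
\[
f(t)=t+\gamma(t+H)^2 .
\]
This function is convex, satisfies $f(t)\ge t$, and maps $[-H,H]$ into $[-H,2H]$.

\medskip\noindent\emph{One step.} Fix $k,h$ and write $q=Q_{k,h}(z_h^k)$ and $m=[\PP_hV_{k,h+1}](z_h^k)$. Both lie in $[-H,H]$, so $c=\gamma(q+m+2H)$ satisfies $0\le c\le4\gamma H\le1$. Define $D_{k,h}=f(q)-[\PP_h(f\circ V_{k,h+1})](z_h^k)$. On $\cE$,
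\begin{align}
D_{k,h}&=f(q)-f(m)-\gamma v_{k,h}\notag\\
&=(1+c)(q-m)-\gamma v_{k,h}\notag\\
&\le r_h(z_h^k)+4\gamma H+2\Delta_{k,h}-\gamma v_{k,h}\notag\\
&\le r_h(z_h^k)+\gamma(4H+H^2/d)+A\min\{1,w_{k,h}\},\label{eq:drift}
\end{align}
where the equalities hold because $f$ is quadratic, the first inequality uses Lemma~\ref{lem:opt} with $r_h\le1$ and $\Delta_{k,h}\ge0$, and the second is Lemma~\ref{lem:bonus}. The variance has cancelled.

\medskip\noindent\emph{Summation.} Let
\[
\xi_{k,h}=f(V_{k,h}(s_h^k))-f(V_{k,h+1}(s_{h+1}^k))-D_{k,h}.
\]
Whether or not $\cE$ holds, $|\xi_{k,h}|\le6H$. Given everything that precedes the draw of $(a_h^k,b_h^k)$, the mean of $\xi_{k,h}$ is
\[
f(V_{k,h}(s_h^k))-\EE_{(a,b)\sim\mu_h^k(\cdot|s_h^k)}f(Q_{k,h}(s_h^k,a,b))\le0,
\]
by Jensen's inequality. Azuma's inequality gives $\sum_{k,h}\xi_{k,h}\le6H\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. Since $V_{k,H+1}=0$, telescoping over $h$ gives
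\[
V_{k,1}(s_1^k)-\gamma H^2\le f(V_{k,1}(s_1^k))-f(0)=\sum_{h=1}^H(D_{k,h}+\xi_{k,h}).
\]
Also $\min\{1,w\}\le2w/(1+w)$ for $w\ge0$, so \eqref{eq:ell} for the $2H$ regressions gives $\sum_{k,h}\min\{1,w_{k,h}\}\le4dH\iota$. Now sum over $k$ and apply \eqref{eq:drift} and the first part of Lemma~\ref{lem:opt}. With probability at least $1-2\delta$,
\[
R_{\max}\le\gamma C_1+\frac{C_2}{\gamma}+96L^2\iota\,d^{5/2}H^2+6H\sqrt{2T\log(1/\delta)}+T\epsilon,
\]
where $C_1=(5H+H^2/d)T$ and $C_2=16L^2\iota\,d^2H$. The deterministic choice $1/\gamma=4H+\sqrt{C_1/C_2}$ gives
\[
\gamma C_1+\frac{C_2}{\gamma}\le2\sqrt{C_1C_2}+4HC_2=8L\sqrt{\iota(5d^2H^2+dH^3)T}+64L^2\iota\,d^2H^2 .
\]
Thus $R_{\max}$ is at most half of the claimed bound.

\medskip\noindent\emph{The min-player.} Negating the value estimates of a player negates both $x^{(0)}$ and $y^{(0)}$, and leaves that player's weights, matrices, parameter estimates and bonuses unchanged. Hence $(-r,-\underline Q,-\underline V)$ obeys the max-player's rules in \eqref{eq:Q} and \eqref{eq:cce}, with the roles of $a$ and $b$ exchanged. The corresponding best-response value is $-V^{\pi^k,*}$ and the return is $-G_k$. So $R_{\min}$ satisfies the same bound with probability at least $1-2\delta$, and a union bound finishes the proof.
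\end{proof}

\section{Proof of Lemmas in Appendix \ref{app:A}}

\subsection{Proof of Lemma \ref{lem:ridge}}\label{app:ridge}

\begin{proof}
We have $p_j\le\log(1+w_j)=\log(\det\Sigma_{j+1}/\det\Sigma_j)$. The sum over $j\le k$ telescopes, and $\det\Sigma_{k+1}\le(\operatorname{tr}\Sigma_{k+1}/d)^d\le(\lambda+kX^2/d)^d$. This proves \eqref{eq:ell}.

For \eqref{eq:bern}, let
\[
u_k=\Sigma_k(\theta_k-\theta^*)=\sum_{j<k}\eta_jx_j-\lambda\theta^*,\qquad
W_k=u_k^\top\Sigma_k^{-1}u_k,\qquad g_k=x_k^\top\Sigma_k^{-1}u_k .
\]
Then $W_k=\|\theta_k-\theta^*\|^2_{\Sigma_k}$ and $W_1=\lambda\|\theta^*\|^2$. Since $u_{k+1}=u_k+\eta_kx_k$, the Sherman--Morrison formula gives
\[
W_{k+1}-W_k=2g_k\eta_k+w_k\eta_k^2-\frac{(g_k+w_k\eta_k)^2}{1+w_k}
=p_k\eta_k^2+(1-p_k)(2g_k\eta_k-g_k^2).
\]
Put $\alpha=1/(2R^2)$ and $\EE_k=\EE[\,\cdot\,|\cG_k]$. As $p_k$ and $g_k$ are $\cG_k$-measurable,
\begin{align*}
\EE_k\exp\big(\alpha(W_{k+1}-W_k)\big)
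&\le p_k\,\EE_k\exp(\alpha\eta_k^2)+(1-p_k)\,\EE_k\exp(2\alpha g_k\eta_k-\alpha g_k^2)\\
&\le p_k(1+2\alpha\,\EE_k\eta_k^2)+(1-p_k)\\
&\le\exp(2\alpha p_k\,\EE_k\eta_k^2).
\end{align*}
The first inequality is the convexity of the exponential. The second uses $\exp(t)\le1+2t$ on $[0,1/2]$, and Hoeffding's lemma with $(2\alpha g_k)^2R^2/2=\alpha g_k^2$. Therefore
\[
\exp\Big(\alpha\Big(W_k-W_1-2\sum_{j<k}p_j\,\EE_j\eta_j^2\Big)\Big)
\]
is a nonnegative supermartingale that starts at $1$, and Ville's inequality gives \eqref{eq:bern}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:opt}}\label{app:opt}

\begin{proof}
Let $\tilde Q_{k,h}$ be the max-player's expression in \eqref{eq:Q} before projection. By \eqref{eq:conf} and Cauchy--Schwarz,
\begin{equation}\label{eq:sand}
0\le\tilde Q_{k,h}-r_h-\PP_hV_{k,h+1}\le2\Gamma_{k,h}.
\end{equation}
In particular,
\begin{equation}\label{eq:low}
Q_{k,h}\ge\min\{H,\ r_h+\PP_hV_{k,h+1}\}.
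\end{equation}
Suppose that $V_{k,h+1}\ge V_{h+1}^{*,\nu^k}-(H-h)\epsilon$, as is true for $h=H$. Since $Q_h^{*,\nu^k}\le H$, \eqref{eq:low} gives $Q_{k,h}\ge Q_h^{*,\nu^k}-(H-h)\epsilon$. Then \eqref{eq:cce} gives $V_{k,h}\ge V_h^{*,\nu^k}-(H-h+1)\epsilon$. The first claim follows by backward induction.

Because $r_h\ge-1$, backward induction in \eqref{eq:low} also gives $V_{k,h+1}\ge-(H-h)$. Hence $\tilde Q_{k,h}\ge r_h+\PP_hV_{k,h+1}\ge-H$, and so $Q_{k,h}=\min\{H,\tilde Q_{k,h}\}$. With \eqref{eq:sand}, this shows $Q_{k,h}-r_h-\PP_hV_{k,h+1}\le\min\{2H,2\Gamma_{k,h}\}$, which is the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bonus}}\label{app:bonus}

\begin{proof}
Omit the indices $k,h$ and put $\tau=v+H^2/d$. If $w>1$, the claim follows from $2\Delta\le4H\le A$, so assume $w\le1$. By the definition of $L$,
\[
\beta^{(0)}\le L\sqrt d,\qquad\beta^{(1)}\le L\sqrt d\,H^2,\qquad\beta^{(2)}\le Ld .
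\]
The two feature norms in $E$ equal $\sqrt{w^{(1)}}$ and $\sigma\sqrt{w^{(0)}}$. Since $H\le\sqrt d\,\sigma$,
\[
E\le L\sqrt d\,H^2\sqrt w+2LdH\sigma\sqrt w\le3LdH\sigma\sqrt w .
\]
On $\cE$ we have $\hat v\le v+E$, so $\sigma^2\le\tau+2E\le\tau+6LdH\sigma\sqrt w$. This implies $\sigma\le\sqrt\tau+6LdH\sqrt w$. Therefore
\[
2\Delta\le4L\sigma\sqrt{dw}\le4L\sqrt{dw\tau}+24L^2d^{3/2}Hw\le\gamma\tau+Aw,
\]
where the first inequality uses $\Gamma(z_h^k)=\beta^{(0)}\sigma\sqrt{w^{(0)}}$, and the last uses $4L\sqrt{dw\tau}\le\gamma\tau+4L^2dw/\gamma$.
\end{proof}

\end{document}
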